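# The Price of Convexity and of Computation in Label-Private Reward Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to fit a reward model under local label differential privacy is to flip each preference by randomized response and minimize a de-biased convex loss. Chowdhury, Zhou and Natarajan analysed this estimator in the linear Bradley–Terry–Luce (BTL) model. Their bound carries a factor $e^R$, where $R$ bounds the reward differences, and they asked whether it can be reduced. We determine how much of this factor is needed to predict preference probabilities.

For a privacy budget $\epsilon\le1$, let $\eta\asymp\sqrt{d/(n\epsilon^2)}$ be the usual private rate. We prove that every convex loss of the reward difference has worst-case mean absolute error $\Omega(\min\{e^{R/2}\eta,\sqrt\eta\})$. This holds even with design-dependent weights and any convex regularizer, and it is tight. A one-pass polynomial-time estimator based on a non-convex loss has error $O(R\eta\log(nR))$, so the exponential factor is a price of convexity. For mean squared error it is a price of computation. Under subexponential hardness of learning parity with noise, the best polynomial-time rate is $\min\{e^R\eta^2,\eta\}$, up to a factor $e^{\delta R}$ for any $\delta>0$, although maximum likelihood attains nearly $\eta^2$.

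## 1 Introduction

Reward models for aligning generative models are trained on human comparisons, and a comparison can reveal something about the person who made it. Chowdhury, Zhou and Natarajan [CZN23] studied how to estimate a linear BTL reward when prompts and responses are public and only the label is protected.

**The de-biased loss:** In the local model, each labeler flips her answer by randomized response (RR). The likelihood of the flipped labels is not concave, so [CZN23] minimize a convex, de-biased cross-entropy instead. Their error bound is optimal in the sample size, dimension and privacy budget. It also contains a factor of order $e^R$, where $R$ is the largest possible reward difference. They close by asking for a milder dependence, possibly through self-concordance [Bac10].

**What can be improved:** For the error in the parameter itself, the factor is unavoidable (Remark 2.3). For the error in the predicted preference probabilities, it is not. Weng, He and Zhou [WHZ26] recently showed that the global maximizer of the private likelihood has no such factor, and concluded that de-biasing is unnecessary. Their estimator solves a non-convex problem. This leaves open what convex losses, or efficient algorithms in general, can achieve.

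**Our contributions:** Let $\eta=\frac{e^\epsilon+1}{e^\epsilon-1}\sqrt{d/n}$ and $\Lambda=\min\{e^R\eta^2,\eta\}$. We measure the mean $q$-th power error of the predicted probability, for $1\le q\le2$, and summarize the case $\epsilon\le1$.

**(1)** Every convex loss of the reward difference has error $\Omega(\Lambda^{q/2})$. This bound is unconditional. For large $R$, the mean absolute error is stuck at order $n^{-1/4}$ until $n$ is exponential in $R$.

**(2)** The de-biased loss attains this bound, so it is essentially the best convex loss.

**(3)** A one-pass polynomial-time estimator has error $O(R\log(nR)(\eta^q+\Lambda))$. For $q=1$ the dependence on $R$ is nearly linear.

**(4)** Assuming hardness of learning parity with noise (LPN), no polynomial-time estimator removes the term $\Lambda$ or lowers the exponent of $e^R$ in it.

| Estimators | $q=1$ | $q=2$ | General $q$ | Reference |
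|---|---|---|---|---|
| Convex | $\min\{e^{R/2}\eta,\sqrt\eta\}$ | $\min\{e^R\eta^2,\eta\}$ | $\Lambda^{q/2}$ | Thm. 3.1, Prop. 4.1 |
| Polynomial time | $\eta$ | $\min\{e^R\eta^2,\eta\}$ | $\eta^q+\Lambda$ | Thms. 3.3, 4.2 |
| Unrestricted | $\eta$ | $\eta^2$ | $\eta^q$ | Known |

The table gives worst-case rates in the box model of Assumption 2.1, ignoring factors polynomial in $R$ and $\log n$. The lower bound $\Lambda$ in the second row is conditional, loses a factor $e^{\delta R}$, and holds when $n$, $d$ and $e^R$ are polynomially related. The last row follows from [WHZ26] with a net, and from the standard Assouad bound. Without privacy, ordinary logistic regression is convex and attains the last row, so both gaps are caused by privacy.

**Related work.** De-biased losses for noisy labels go back to [NDRT13]. Song et al. [SDRB20] showed that one such convex estimator has larger asymptotic variance than maximum likelihood. We show that the loss can be exponential and that no other convex loss avoids it. Long and Servedio [LS10] proved that convex potentials fail under random label noise, and [DGT19] proved a similar result under Massart noise. Those are inconsistency results. In our model a consistent convex loss exists, and the obstruction is its rate.

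Diakonikolas et al. [DDKWZ23] found an information–computation gap for margin halfspaces with random label noise, against statistical query and low-degree algorithms. We borrow their idea of hiding the signal on a rare event. Our bound is a reduction that produces BTL labels and identifies the exact exponent of $e^R$. It encodes a dense LPN secret by a linear code, as in [JLS24, BBTV24], and exploits correlation with parities, as in [KKMS08].

Our algorithm is the online Newton step [HAK07], used for generalized linear models in [FR20], with a different gradient. Reweighting examples by the current margin appears in work on Massart noise [CKMY20, CKST24].

## 2 Preliminaries

A comparison is described by the difference $x\in\mathbb R^d$ between the feature vectors of its two responses. The features $x_1,\dots,x_n$ are public and drawn independently from a distribution $\mu$. The label $y_i\in\{0,1\}$ equals $1$ with probability $\sigma(x_i^\top\theta^*)$, where $\sigma(t)=1/(1+e^{-t})$.

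RR flips $y_i$ with probability $\nu=1/(1+e^\epsilon)$ and releases the result $z_i$, which is $\epsilon$-label DP in the local model. With $\tau=1-2\nu=\frac{e^\epsilon-1}{e^\epsilon+1}$,
$$\mathbb P[z_i=1\mid x_i]=\nu+\tau\sigma(x_i^\top\theta^*).$$
The de-biased label $Z_i=(z_i-\nu)/\tau$ has conditional mean $\sigma(x_i^\top\theta^*)$.

**Assumption 2.1 (Boundedness).** We have $R\ge2$ and $\theta^*\in\Theta$, in one of two models.

- *Euclidean model:* $\|x\|_2\le1$ and $\Theta=\{\theta:\|\theta\|_2\le R\}$.
- *Box model:* $\|x\|_1\le1$ and $\Theta=\{\theta:\|\theta\|_\infty\le R\}$.

In both, $|x^\top\theta|\le R$, $\|x\|_2\le1$ and $\|\theta\|_2^2\le dR^2$ for $\theta\in\Theta$. The Euclidean model is that of [CZN23] after rescaling, with $R=2LB$ in their notation. Their centering constraint is met by embedding $\mathbb R^d$ isometrically in a hyperplane of $\mathbb R^{d+1}$.

Throughout, $\eta=\tau^{-1}\sqrt{d/n}\le1$ and $\Lambda=\min\{e^R\eta^2,\eta\}$. The prediction error is
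$$\mathcal E_q(\hat\theta)=\mathbb E\int\big|\sigma(x^\top\hat\theta)-\sigma(x^\top\theta^*)\big|^q\,d\mu(x),\qquad 1\le q\le2.$$
Note that $\mathcal E_1^q\le\mathcal E_q$ and $\mathcal E_2\le\mathcal E_q\le\mathcal E_2^{q/2}$.

**Definition 2.2 (Convex estimator).** An estimator is *convex* if, for every labeling, it is the unique minimizer of
$$\sum_{i=1}^n\ell_{x_i,z_i}(x_i^\top\theta)+\Omega(\theta),$$
where each $\ell_{x,z}:\mathbb R\to\mathbb R$ is convex and $\Omega:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and convex. These functions may depend on $n,\epsilon,R,\mu$, on the whole list of features, and on independent randomness. They may not depend on the labels.

This covers the de-biased, cross-entropy, label-smoothed, squared and hinge losses, with any convex constraint and any nonnegative feature-dependent weights. Uniqueness, which a small ridge term provides, prevents an estimator from hiding its work in a tie-breaking rule.

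**Remark 2.3 (Parameter error).** Take $d=1$, $x=1$ and $\epsilon\le1$. The parameters $R$ and $R-\min\{1,ce^R\eta\}$ give RR bits whose means differ by $O(c/\sqrt n)$. For small $c$ they cannot be told apart, so the factor $e^R$ is necessary for parameter error. A related one-dimensional effect appears in [DR18].

Section 3 states the lower bounds and Section 4 the matching upper bounds. All proofs are in the appendices.

## 3 Local Model: Lower Bounds on Prediction Error

### 3.1 Convex Estimators

**Theorem 3.1 (Lower bound for convex losses).** There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $\epsilon>0$ and $n\ge Cd/(\nu\tau^2)$. There is a distribution $\mu$ in the box model such that every convex estimator satisfies, for some $\theta^*\in\Theta$,
$$\mathcal E_1(\hat\theta)\ge c\min\big\{\sqrt\nu\,e^{R/2}\eta,\ \nu^{1/4}\sqrt\eta\big\}.$$
For $d=2$ the same holds in the Euclidean model.

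For $\epsilon\le1$ we have $\nu>1/4$, so $\mathcal E_q=\Omega(\Lambda^{q/2})$. In particular, no sharper analysis of the de-biased loss can remove the exponential factor.

For general $\epsilon$, the first term is of order $e^{(R-\epsilon)/2}\eta$. The penalty therefore persists until $\epsilon$ is about $R$. The convexity analysis of the private likelihood in [CZN23] also requires $\epsilon$ of order $R$.

### 3.2 Polynomial-Time Estimators

An LPN sample with secret $s\in\mathbb F_2^r$ is a pair $(a,\langle a,s\rangle+e)$, where $a$ is uniform in $\mathbb F_2^r$ and $e$ is Bernoulli$(1/4)$.

**Assumption 3.2 (Subexponential LPN).** For every constant $C$ and all large $r$, no randomized circuit of size $2^{C\sqrt r}$ distinguishes independent LPN samples with a uniform secret from uniform pairs with advantage $1/2$.

This level of hardness is used in cryptography [YZ16]. The best known attack takes time $2^{O(r/\log r)}$ [BKW03].

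**Theorem 3.3 (Lower bound for efficient estimators).** Suppose Assumption 3.2 holds, and fix $\delta\in(0,1)$ and $C_0\ge1$. Let $R$ be large enough, and let
$$\epsilon\le1,\qquad d\ge e^{\delta R},\qquad n\le e^{C_0R},\qquad\eta\le e^{-\delta R}.$$
There is a distribution $\mu$ in the box model such that every estimator computed by a randomized circuit of size at most $e^{C_0R}$ satisfies, for some $\theta^*\in\Theta$,
$$\mathcal E_2(\hat\theta)\ge e^{-\delta R}\Lambda.$$

Since $C_0$ is arbitrary, this covers every polynomial-time estimator. The guarantee of [WHZ26] for maximum likelihood is thus out of reach in polynomial time.

The theorem also has a Euclidean consequence. Take $\epsilon=1$, $d\approx e^{\delta R}$ and $\eta\approx e^{-R}$. The box lies in a Euclidean ball of radius at most $\eta^{-\delta}$, while the error is $\Omega(\eta^{1+\delta})$. So in the setting of [CZN23], no polynomial-time estimator has $\mathcal E_2\le\mathrm{poly}(d,LB,\log n)\,\eta^{1+c}$ for any fixed $c>0$.

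**Remark 3.4 (Other randomizers).** Any $\epsilon$-DP randomizer of a bit, with output laws $P_0,P_1$, can be simulated from RR [KOV15]: given $z$, sample from $((1-\nu)P_z-\nu P_{1-z})/\tau$. Theorem 3.3 therefore extends to local protocols in which each labeler answers once, through an explicitly tabulated randomizer that may be chosen adaptively.

**Proof summary of lower bounds.** Theorem 3.1 uses two tight clusters of comparisons. Under one parameter, the first cluster is nearly tied and the second is lopsided. Under another, the roles are exchanged. Fluctuations in the lopsided labels are almost pure privacy noise, so an accurate estimator must give much more weight to whichever cluster is nearly tied. Monotonicity of subgradients forbids such a reversal of weights.

For Theorem 3.3, we build a BTL model whose preference probability is a short signed mixture of parities. Long parities can be simulated from LPN samples. Short ones have so little mass that their omission cannot be detected.

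## 4 Local Model: Upper Bounds on Prediction Error

We now ask two questions. Is Theorem 3.1 tight for convex estimators? Can an efficient estimator do better?

### 4.1 The De-biased Estimator

Let $\psi(t)=\log(1+e^t)$. The loss of [CZN23] equals $\tau(\psi(t)-Zt)$ at reward difference $t$. Adding a negligible ridge term for uniqueness, define
$$\hat\theta_{\rm RR}=\arg\min_{\theta\in\Theta}\ \sum_{i=1}^n\big(\psi(x_i^\top\theta)-Z_i\,x_i^\top\theta\big)+\frac{\|\theta\|_2^2}{dR^2}.$$

**Proposition 4.1 (Error of the de-biased estimator).** Under Assumption 2.1, $\mathcal E_q(\hat\theta_{\rm RR})\le\big(C(R+\log n)\Lambda\big)^{q/2}$ for an absolute constant $C$.

### 4.2 A Reweighted One-Pass Estimator

The proof of Theorem 3.1 suggests giving little weight to comparisons that the current model finds lopsided. The weight must not vanish, since the model may be confidently wrong. We use the weight $\sigma'(u)+\eta$ at predicted reward difference $u$. Equivalently, we use the non-convex loss
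$$\tfrac12(\sigma(u)-Z)^2+\eta\,(\psi(u)-Zu).$$

**Algorithm 1.** Set $\theta_1=0$, $H_0=I/R^2$ and $\kappa=\tau^2/(6R)$. For $i=1,\dots,n$:

1. Let $u_i=x_i^\top\theta_i$ and $g_i=(\sigma'(u_i)+\eta)(\sigma(u_i)-Z_i)\,x_i$.
2. Let $H_i=H_{i-1}+\kappa g_ig_i^\top$.
3. Let $\theta_{i+1}$ be the projection of $\theta_i-H_i^{-1}g_i$ onto $\Theta$ in the norm $\|v\|_{H_i}=\sqrt{v^\top H_iv}$.

Output $\hat\theta_{\rm W}=\theta_J$, with $J$ uniform in $\{1,\dots,n\}$.

Each projection is a convex quadratic program over a ball or a box, so the algorithm runs in polynomial time. It is private because it reads only the RR outputs.

**Theorem 4.2 (Error of the reweighted estimator).** Let $K=8R\log(1+nR)$. Under Assumption 2.1, for every $\epsilon>0$ and every $q\in[1,2]$,
$$\mathcal E_q(\hat\theta_{\rm W})\le4K(\eta^q+\Lambda).$$
Moreover,
$$\mathbb E\int|x^\top\theta^*|\,\mathbf 1\{(x^\top\hat\theta_{\rm W})(x^\top\theta^*)\le0\}\,d\mu(x)\le10K\eta.\tag{1}$$

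**Comparison with Lower Bounds.** Since $\Lambda\le\eta$, we get $\mathcal E_1\le8K\eta$. When $\epsilon\le1$ and $\eta\approx e^{-R}$, this beats every convex estimator by a factor $e^{R/2}/\mathrm{poly}(R,\log n)$. By Theorem 3.3, the same estimator is also nearly optimal among polynomial-time estimators for all $q\in[1,2]$ at once.

**Application to Choosing a Response.** The left side of (1) bounds the reward lost by picking the response that the fitted model prefers, out of a fresh pair. The bound needs no coverage assumption and has no exponential factor.

## 5 Concluding Remarks

Under local label privacy, the factor $e^R$ has three different causes. It is statistical for parameter error, computational for squared prediction error, and an effect of convexity for absolute prediction error.

Two questions remain. The exact exponent in Theorem 3.3 is proved only for the box model; in the Euclidean model we show only that the dependence on $LB$ is superpolynomial. Also, Theorem 3.1 concerns predicted probabilities, and we do not know whether it extends to the reward loss in (1).

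## Appendix A. Additional Details on Section 3

Notation introduced inside a proof is local to it. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$.

### A.1 Proof of Theorem 3.1

**Step 1: The instance.** Let $b=\lfloor d/2\rfloor$, $m=n/(4b)$ and $c_0=10^{-4}$. Define
$$\zeta=\frac1\tau\sqrt{\frac\nu m},\qquad T=\min\Big\{R-1,\log\frac1\zeta\Big\},\qquad a=\frac{e^{-T/2}}{10},$$
$$s=c_0\zeta e^T,\qquad h=as,\qquad\beta=c_0\tau\zeta.$$
The hypothesis gives $m\nu\tau^2\ge C/2$. For large $C$ we thus have $T\ge1$, $s\le c_0$ and $\beta\le\nu$. We will use the identities
$$\tau e^{-T}s=\beta,\qquad\tau ah=\beta/100.\tag{2}$$
Since $\zeta\asymp\sqrt\nu\,\eta$, the quantity $h=\frac{c_0}{10}\min\{\zeta e^{(R-1)/2},\sqrt\zeta\}$ has the order of the claimed bound. It suffices to show $\mathcal E_1=\Omega(h)$.

Split the first $2b$ coordinates into blocks of two. In each block, place the points
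$$v_1=(1-a,a),\quad v_2=(1-a,-a),\quad v_3=(a,1-a),\quad v_4=(-a,1-a).$$
Let $\mu$ be uniform on all $4b$ points. For a block parameter $\theta\in\mathbb R^2$, write $t_j=v_j^\top\theta$ and $p_j(\theta)=\nu+\tau\sigma(t_j)$. Then
$$\theta_1=\frac{t_1+t_2}{2(1-a)},\qquad\theta_2=\frac{t_1-t_2}{2a}.\tag{3}$$

We use six block parameters. The three of *type A* are $\theta^A=(0,T)$ and, for $j=1,2$, the parameter $\theta^{A,j}$ obtained by raising $t_j$ by $h$ and keeping $t_{3-j}$ fixed. The three of *type B* are obtained by swapping the two coordinates, which exchanges $(v_1,v_2)$ with $(v_3,v_4)$. By (3), $\|\theta^{A,j}-\theta^A\|_2\le s$, so all six have Euclidean norm at most $R$. The instance therefore lies in the box model, and also in the Euclidean model when $d=2$.

Since $aT\le0.08$, parameters of type A have $|t_1|,|t_2|\le0.1$ and $t_3,t_4\ge T-0.1$. Using $\sigma'(t)\le e^{-t}$ and (2), we get, for $j\in\{1,2\}$ and $k\in\{3,4\}$,
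$$p_j(\theta^{A,j})-p_j(\theta^A)\in[\tau h/5,\ \tau h/4],\qquad|p_k(\theta^{A,j})-p_k(\theta^A)|\le2\beta.\tag{4}$$
For these parameters we also have $p_j\ge0.45$ and $p_k\in[1/2,1-\nu]$.

**Step 2: Reduction to one block.** Write $\hat t_j$ for the fitted value at $v_j$. Call an output *accurate* for a parameter of type A if $|\hat t_j-t_j|\le h/10$ for $j=1,2$. For type B, use $j=3,4$. An inaccurate output has probability error at least $h/50$ at some point of the block.

Draw the block parameters independently and uniformly from the six values. Fix a block. Condition on all features, on the estimator's randomness, and on the parameters and labels of the other blocks. Let $m_j$ be the number of samples at $v_j$. With probability at least $1/2$, all four $m_j$ lie in $[m/2,2m]$.

**Claim A.1.** On this event, for at least one of the six parameters, the output is inaccurate with conditional probability at least $1/40$.

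Given the claim, each block contributes $\Omega(h/b)$ to the average of $\mathcal E_1$ over the prior, and the theorem follows. We prove the claim by contradiction. Suppose all six probabilities are below $1/40$.

**Step 3: Two consequences of convexity.** Let $\pi_j$ be the fraction of labels at $v_j$ that equal $1$. The objective is
$$F_\pi(\theta)=\sum_{j=1}^4m_j\big[(1-\pi_j)\ell_{v_j,0}(v_j^\top\theta)+\pi_j\ell_{v_j,1}(v_j^\top\theta)\big]+G(\theta).$$
Here $\theta\in\mathbb R^d$, and the convex function $G$ collects $\Omega$ and the other blocks.

Let $\hat\theta$ minimize $F_\pi$. The losses are finite, so the subdifferential sum rule applies. It gives $g_{j,z}\in\partial\ell_{v_j,z}(\hat t_j)$ and $g\in\partial G(\hat\theta)$ with
$$\sum_jm_j\big[(1-\pi_j)g_{j,0}+\pi_jg_{j,1}\big]v_j+g=0.$$
Define the *weights* $W_j=m_j(g_{j,0}-g_{j,1})$. Keeping the same subgradients and changing the fractions shows that
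$$\sum_j(\pi_j-\pi'_j)W_jv_j\in\partial F_{\pi'}(\hat\theta)\quad\text{for every }\pi'\in[0,1]^4.\tag{5}$$

Consider a second labeling, with fractions $\pi'$, minimizer $\hat\theta'\ne\hat\theta$, fitted values $\hat t'_j$ and weights $W'_j$. By uniqueness, $F_{\pi'}(\hat\theta')<F_{\pi'}(\hat\theta)$. With (5), this gives
$$\sum_j(\pi'_j-\pi_j)\,W_j\,(\hat t'_j-\hat t_j)>0.\tag{6}$$
Next, (5) gives $\sum_j\pi_jW_jv_j\in\partial F_0(\hat\theta)$, and likewise $\sum_j\pi'_jW'_jv_j\in\partial F_0(\hat\theta')$. Monotonicity of $\partial F_0$ yields
$$\sum_j(\pi_jW_j-\pi'_jW'_j)(\hat t_j-\hat t'_j)\ge0.\tag{7}$$

**Step 4: Eighteen coupled labelings.** Attach an independent uniform variable $U_i\in[0,1]$ to each sample of the block. A vector $p\in[0,1]^4$ then defines a labeling, in which a sample at $v_j$ has label $\mathbf 1\{U_i\le p_j\}$.

The *anchor* of type A uses $p(\theta^A)$. It has eight *neighbors*, indexed by $j\in\{1,2\}$ and signs $\varsigma_3,\varsigma_4\in\{\pm1\}$. A neighbor uses the values of $p(\theta^{A,j})$ at $v_1$ and $v_2$, and uses $p_k(\theta^A)+\varsigma_k\beta$ at $v_k$ for $k=3,4$. Define nine labelings of type B symmetrically.

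By (4), the KL divergence of a neighbor's law from the model with parameter $\theta^{A,j}$ is at most
$$4m\cdot\frac{(3\beta)^2}{\nu/2}=72c_0^2.$$
The total variation distance is thus below $0.001$. Hence, with probability at least $1-18(1/40+0.001)>1/2$, all eighteen outputs are accurate for their respective parameters.

Let $\pi$ be the fractions of the anchor of type A and $\pi'$ those of a neighbor. For large $C$, with probability at least $0.9$, the following hold for all neighbors, together with their type B versions:
$$\pi_1,\pi_2\ge\tfrac13,\qquad0<\pi'_j-\pi_j\le\tfrac{\tau h}2,\qquad\pi'_{3-j}=\pi_{3-j},\qquad\varsigma_k(\pi'_k-\pi_k)\ge\tfrac\beta2.\tag{8}$$
The equality holds by construction. Each other condition concerns a binomial count whose mean, by (2) and (4), is at least $c_0\sqrt{m\nu}/100$, and it follows from Chebyshev's inequality.

Fix values of the $U_i$ for which (8) holds and all eighteen outputs are accurate.

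**Step 5: The nearly tied points must dominate.** Let $W^A$ be the weights of the anchor of type A. Fix $j\in\{1,2\}$, and let $\Delta_l$ be the change in the fitted value at $v_l$ from the anchor to a neighbor with index $j$. Accuracy gives
$$\Delta_j\in[0.8h,1.2h],\qquad|\Delta_{3-j}|\le0.2h.$$
By (3), the first coordinate of the block changes by at most $0.8h$. The second changes by at least $0.3h/a$, in the direction $(-1)^{j-1}$. Since $a\le0.1$,
$$(-1)^{j-1}\Delta_k\ge\frac{0.27h}a-0.08h\ge\frac h{4a}\qquad(k=3,4).$$

This holds for all four choices of signs. Choose them so that $(-1)^{j-1}\varsigma_kW_k^A\le0$ for $k=3,4$. Then (6) and (8) give
$$(\pi'_j-\pi_j)\,W_j^A\,\Delta_j>\frac\beta2\cdot\frac h{4a}\big(|W_3^A|+|W_4^A|\big).$$
In particular $W_j^A>0$, and the left side is at most $0.6\tau h^2W_j^A$. By (2),
$$W_j^A>20\big(|W_3^A|+|W_4^A|\big)\qquad(j=1,2).$$
By symmetry, the weights $W^B$ of the other anchor satisfy $W_k^B>20(|W_1^B|+|W_2^B|)$ for $k=3,4$. Put
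$$P=W_1^A+W_2^A+W_3^B+W_4^B,\qquad N=|W_3^A|+|W_4^A|+|W_1^B|+|W_2^B|.$$
We have shown that $P>40N\ge0$.

**Step 6: Convexity forbids the reversal.** By accuracy and (3), the block outputs at the two anchors are within $s/10$ of $(0,T)$ and $(T,0)$ in each coordinate. Hence their fitted values satisfy
$$\hat t_k^A-\hat t_k^B\in[0.6T,1.2T]\quad(k=3,4),\qquad\hat t_j^B-\hat t_j^A\in[0.6T,1.2T]\quad(j=1,2).$$
Apply (7) to the two anchors. Each weight in $P$ enters with a negative coefficient, of size at least $\frac13\cdot0.6T$ by (8). Each weight in $N$ has a coefficient of size at most $1.2T$. Therefore
$$0\le1.2\,TN-0.2\,TP<0.$$
This contradiction proves Claim A.1 and the theorem. ∎

### A.2 Proof of Theorem 3.3

Asymptotic notation refers to $R\to\infty$ with $\delta$ and $C_0$ fixed. Set
$$\ell=\lceil7/\delta\rceil,\qquad Q=2^\ell,\qquad T=\min\{R,\log(1/\eta)\},$$
$$k=\lfloor T/\log Q\rfloor-1,\qquad w=\lceil k/\ell\rceil,\qquad r=w^2.$$
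Then $T\ge\delta R$, $Q\ge256$, $\Lambda=\eta^2e^T$ and $\sqrt r=\Theta(R)$. We also have
$$e^TQ^{-2}\le Q^k\le e^T,\qquad2^k\le e^{T/\ell},\qquad Q^w\le Q\,2^k.\tag{9}$$

**Step 1: One block.** Identify a secret $s\in\mathbb F_2^r$ with a polynomial of degree less than $w$ over the field with $2^w$ elements. For large $R$ we have $2^w\ge k$, so we may fix $k$ distinct field elements. Let $G_is\in\mathbb F_2^w$ be the value of the polynomial at the $i$-th of them. Each $G_i$ is linear over $\mathbb F_2$, and any $w$ of the values $G_is$ determine $s$.

A block has one coordinate called $0$, and one coordinate for each triple $(i,M,c)$ with $i\le k$, $M\in\mathbb F_2^{\ell\times w}$ and $c\in\mathbb F_2^\ell$. Its dimension is
$$d_0=1+kQ^{w+1}\le(k+1)Q^22^k,$$
which is at most $e^{\delta R}\le d$ for large $R$. To draw a feature, choose $(M_i,c_i)_{i\le k}$ uniformly and let
$$x=\frac1{k+1}\Big(e_0+\sum_{i=1}^ke_{(i,M_i,c_i)}\Big).$$
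The parameter for secret $s$ equals $-(k+1)\log Q$ at coordinate $0$ and at every triple with $MG_is\ne c$. It is zero elsewhere. Thus $\|x\|_1=1$ and $\|\theta\|_\infty\le R$.

Let $v_i=M_iG_is+c_i\in\mathbb F_2^\ell$, and let $|v|$ count the nonzero $v_i$. For every $s$, the vector $v=(v_1,\dots,v_k)$ is uniform, and
$$\sigma(x^\top\theta)=f(v):=\frac1{1+Q^{1+|v|}}.$$
Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for functions refer to $L^2$ of the block's feature distribution. The event $v=0$ alone gives
$$\|f\|^2\ge Q^{-k}(1+Q)^{-2}\ge Q^{-k-3}.\tag{10}$$

**Step 2: Fourier expansion.** Write $f=\sum_\xi f_\xi\chi_\xi$, where $\xi\in(\mathbb F_2^\ell)^k$ and $\chi_\xi(v)=(-1)^{\sum_i\xi_i^\top v_i}$. A geometric series gives
$$f(v)=\sum_{j\ge1}(-1)^{j-1}Q^{-j}\prod_{i=1}^k\phi_j(v_i),\qquad\phi_j(u)=Q^{-j}+(1-Q^{-j})\mathbf 1\{u=0\}.$$
The Fourier coefficients of $\phi_j$ lie in $[0,2/Q]$ and sum to $\phi_j(0)=1$. Hence
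$$\sum_\xi|f_\xi|\le\frac1{Q-1},\qquad|f_\xi|\le(2/Q)^k.$$
Split $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the terms with $|\xi|<w$. There are at most $2^kQ^w\le Q\,4^k$ such terms, so
$$\|f_{\rm lo}\|^2\le Q\,16^kQ^{-2k}.\tag{11}$$
By (10), $\|f_{\rm lo}\|=o(\|f\|)$.

**Step 3: Producing private labels from LPN.** For $|\xi|\ge w$, consider the linear map
$$\Phi_\xi(M_1,\dots,M_k)=\sum_iG_i^\top M_i^\top\xi_i\in\mathbb F_2^r.$$
It is surjective. Indeed, $M_i^\top\xi_i$ ranges over all of $\mathbb F_2^w$ when $\xi_i\ne0$, and the map $s\mapsto(G_is)_{i:\xi_i\ne0}$ is injective.

Let $\rho=4\tau\sum_{|\xi|\ge w}|f_\xi|\le1/4$. Generate a pair $(x,z)$ in one of two ways.

- For each $\xi$ with $|\xi|\ge w$, with probability $4\tau|f_\xi|$, read a fresh challenge pair $(a,y)$. Draw $(M_i)$ uniformly subject to $\Phi_\xi(M_1,\dots,M_k)=a$, and draw $(c_i)$ uniformly. Set $z=1$ exactly when $(-1)^{y+\sum_i\xi_i^\top c_i}$ equals the sign of $f_\xi$.
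- With the remaining probability $1-\rho$, draw $(M_i,c_i)$ uniformly. Draw $z$ independently with mean $(\nu-\rho/2)/(1-\rho)$, which lies in $[0,1]$ because $\nu\in[1/4,1/2]$.

In every branch $x$ has the block's feature distribution, so $x$ is independent of the branch. For an LPN pair, $y=\sum_i\xi_i^\top M_iG_is+e$. Given $x$ and $\xi$, the sign computed above then has mean $\chi_\xi(v)/2$. For a uniform pair it has mean zero. Summing over branches,
$$\mathbb P[z=1\mid x]=\begin{cases}\nu+\tau f_{\rm hi}(v)&\text{for LPN pairs,}\\ \nu&\text{for uniform pairs.}\end{cases}\tag{12}$$
The coefficients $f_\xi$ do not depend on $s$, and there are at most $e^R$ of them. The procedure therefore takes time $e^{O(R)}$.

The true private label has mean $\nu+\tau f(v)\in[\nu,1-\nu]$, and $\nu(1-\nu)\ge1/6$. So in the LPN case, the KL divergence of one simulated sample from a true one is at most $6\tau^2\|f_{\rm lo}\|^2$.

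**Step 4: The full instance.** Use $b=\lfloor d/d_0\rfloor\ge d/(2d_0)$ disjoint blocks with independent uniform secrets. Let
$$\mu_0=\eta^2Q^{2k}64^{-k},$$
which is at most $1$ because $Q^k\le1/\eta$. The distribution $\mu$ gives mass $\mu_0/b$ to each block and the rest to $x=0$.

Suppose that the samples of one block are simulated as in Step 3 from LPN pairs, and that all other samples are genuine. By (11), the KL divergence of the whole dataset from a genuine one is at most
$$\frac{n\mu_0}b\cdot6\tau^2\|f_{\rm lo}\|^2\le\frac{12d_0\mu_0}{\eta^2}\|f_{\rm lo}\|^2\le12(k+1)Q^32^{-k}=o(1).\tag{13}$$
This holds for every choice of the secrets and of the block.

**Step 5: The distinguisher.** Suppose that an estimator of size at most $e^{C_0R}$ has $\mathcal E_2\le\mu_0\|f\|^2/40$ for all choices of the secrets. Pick a uniformly random block. Generate $n$ samples, using Step 3 for that block and secrets of our own for the others. Run the estimator, and let $\hat f(x)=\sigma(x^\top\hat\theta)$ on the chosen block.

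Then generate $n'=\lceil10^4\tau^{-2}\|f\|^{-4}\rceil$ fresh pairs by Step 3. Accept if the average of $(z-\nu)\hat f(x)/\tau$ over these pairs exceeds $\|f\|^2/6$. Given $\hat f$, this average has standard deviation at most $\|f\|^2/100$.

*Uniform case.* By (12) the average has mean zero. Chebyshev's inequality shows that we accept with probability at most $0.01$.

*LPN case.* On genuine data, $\mathbb E\|\hat f-f\|^2\le\|f\|^2/40$, because the block is random. By Markov's inequality and (13), we have $\|\hat f-f\|\le\|f\|/2$ with probability at least $0.9-o(1)$. On that event, the mean of the average is
$$\langle f_{\rm hi},\hat f\rangle\ge\tfrac12\|f\|^2-\tfrac32\|f_{\rm lo}\|\,\|f\|\ge\tfrac13\|f\|^2.$$
So we accept with probability at least $0.85$.

Since $\eta\le1$, both $d$ and $\tau^{-2}$ are at most $n\le e^{C_0R}$. The distinguisher therefore has size $e^{O(R)}=2^{O(\sqrt r)}$. Rounding all real numbers to $O(R)$ bits changes its acceptance probabilities by $o(1)$. This contradicts Assumption 3.2.

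Hence, for some choice of secrets, (9) and (10) give
$$\mathcal E_2>\frac{\mu_0\|f\|^2}{40}\ge\frac{\eta^2Q^{k-3}64^{-k}}{40}\ge\frac{\Lambda\,e^{-6T/\ell}}{40\,Q^5}\ge e^{-\delta R}\Lambda.$$
The last step holds for large $R$ because $6/\ell\le6\delta/7$. ∎

## Appendix B. Additional Details on Section 4

Since $|(\log\sigma')'|\le1$, we have
$$e^{-|u-t|}\sigma'(u)\le\sigma'(t)\le e^{|u-t|}\sigma'(u).\tag{14}$$
In particular, $\sigma'\ge e^{-R}/4$ on $[-R,R]$.

### B.1 Proof of Proposition 4.1

**Step 1: In-sample error.** Let $t_i=x_i^\top\theta^*$, $\Delta_i=x_i^\top(\hat\theta_{\rm RR}-\theta^*)$ and $\xi_i=Z_i-\sigma(t_i)$. Define
$$D=\frac1n\sum_i\big[\psi(t_i+\Delta_i)-\psi(t_i)-\sigma(t_i)\Delta_i\big].$$
This is the average KL divergence between the true and fitted label distributions. The ridge term lies in $[0,1]$ on $\Theta$, so optimality gives $nD\le\sum_i\xi_i\Delta_i+1$.

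The vector $\Delta$ lies in the column space of the design matrix. Let $\Pi$ be the orthogonal projection onto that space, and put $\zeta=\|\Pi\xi\|_2/\sqrt n$. Given the features, the $\xi_i$ are independent and centered, with variance at most $1/(4\tau^2)$. Hence $\mathbb E\zeta^2\le\eta^2/4$, and
$$D\le\zeta\,\|\Delta\|_2/\sqrt n+1/n.$$
Now $\|\Delta\|_2/\sqrt n\le2R$, and strong convexity gives $\|\Delta\|_2^2/n\le8e^RD$. Therefore
$$D\le\min\{2R\zeta,\ 8e^R\zeta^2\}+2/n,\qquad\mathbb ED\le2R\Lambda+2/n.$$

**Step 2: Population error.** Let $f_\theta(x)=(\sigma(x^\top\theta)-\sigma(x^\top\theta^*))^2\in[0,1]$. Write $\mu f$ and $\mu_nf$ for population and sample means. Pinsker's inequality gives $2\mu_nf_{\hat\theta_{\rm RR}}\le D$.

For any $[0,1]$-valued $f$ we have $\mathbb Ee^{-f(x)}\le e^{-\mu f/2}$. For a finite class $\mathcal F$ of such functions, it follows that
$$\mathbb E\max_{f\in\mathcal F}(\mu f-2\mu_nf)\le\frac{2\log|\mathcal F|}n.$$
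Take a $1/n$-net of $\Theta$ in the norm that defines it, of size at most $(1+2nR)^d$. Rounding to the net changes $f_\theta$ by at most $1/(2n)$ pointwise. Thus
$$\mathcal E_2\le\mathbb ED+\frac{2d\log(1+2nR)+2}n\le C(R+\log n)\Lambda,$$
where we used $d/n\le\eta^2\le\Lambda$. Finally, $\mathcal E_q\le\mathcal E_2^{q/2}$. ∎

### B.2 Proof of Theorem 4.2

For $\theta\in\Theta$ and a feature $x$, write
$$u=x^\top\theta,\qquad t=x^\top\theta^*,\qquad\Delta=u-t,\qquad r=\sigma(u)-\sigma(t).$$
Define
$$S(\theta,x)=(\sigma'(u)+\eta)\,r\Delta\ge0.$$

**Step 1: The online Newton inequality.** Let $v_i=\theta_i-\theta^*$. The projection does not increase the $H_i$-distance to $\theta^*$, so
$$\|v_{i+1}\|_{H_i}^2\le\|v_i\|_{H_{i-1}}^2+\kappa(g_i^\top v_i)^2-2g_i^\top v_i+g_i^\top H_i^{-1}g_i.$$
We also have
$$\kappa\,g_i^\top H_i^{-1}g_i=1-\frac{\det H_{i-1}}{\det H_i}\le\log\frac{\det H_i}{\det H_{i-1}}.$$
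Since $|\sigma(u_i)-Z_i|\le1/\tau$ and $\sigma'+\eta\le5/4$, we get $\kappa\|g_i\|_2^2\le1/R$. Hence $\det H_n/\det H_0\le(1+nR)^d$. Summing over $i$ and using $\|v_1\|_{H_0}^2\le d$ gives
$$2\sum_ig_i^\top v_i\le d+\kappa\sum_i(g_i^\top v_i)^2+\frac d\kappa\log(1+nR).\tag{15}$$

**Step 2: The signal absorbs the variance.** Integrating (14) gives
$$|r|\ge\sigma'(u)(1-e^{-|\Delta|})\ge\frac{\sigma'(u)|\Delta|}{1+|\Delta|}.$$
As $|\Delta|\le2R$, this yields $\sigma'(u)|\Delta|\le3R|r|$. At $(\theta,x)=(\theta_i,x_i)$ we therefore have
$$\kappa(g_i^\top v_i)^2\le\frac{2\sigma'(u)^2\Delta^2+2\eta^2\Delta^2}{6R}\le S(\theta_i,x_i)+\frac43R\eta^2.$$
Given the past and $x_i$, the mean of $g_i^\top v_i$ is $S(\theta_i,x_i)$. Taking expectations in (15),
$$\sum_i\mathbb ES(\theta_i,x_i)\le d+\frac43nR\eta^2+6nR\eta^2\log(1+nR)\le nK\eta^2.$$
Since $x_i$ is independent of $\theta_i$, a fresh $x\sim\mu$ satisfies
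$$\mathbb ES(\hat\theta_{\rm W},x)\le K\eta^2.\tag{16}$$

**Step 3: From $S$ to the error.** If $|\Delta|\le1$, then (14) gives $|r|\le e\,\sigma'(u)|\Delta|$, so $r^2\le eS$. If $|\Delta|>1$, then
$$|r|^q\le r\Delta\le S\min\{1/\eta,\ 4e^R\}.$$
By (16) and Jensen's inequality,
$$\mathcal E_q\le(eK\eta^2)^{q/2}+4K\Lambda\le4K(\eta^q+\Lambda).$$

To prove (1), suppose $ut\le0$. Then $|\Delta|\ge|t|$ and $|r|\ge|\sigma(t)-\tfrac12|\ge\min\{|t|,1\}/5$. Hence
$$|t|\le5|r|\max\{1,|\Delta|\}\le5\big(\sqrt{eS}+S/\eta\big).$$
By (16), the expectation of the right side is at most $5(\sqrt{eK}+K)\eta\le10K\eta$. ∎
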